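# Dimension Thresholds for Multivariate Integrated Empirical Processes under Independence: Gaussian Calibration, Loss of Integration Order, and Hoeffding Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the first-order Gaussian theory of the $p$-fold integrated empirical process extends when the dimension grows. The observations are uniform on $[0,1]^d$, the order $p\ge1$ is fixed, and $(\log n)/d\to c\in(0,\infty)$. The integrated Kolmogorov–Smirnov test, calibrated by the Gaussian field of its influence function, has asymptotically correct size if $c>\log(2p+1)$. Its size tends to one if $c<\log(2p+1)$. After exact centering, and outside $p$ explicit values of $c$, the process is uniformly equivalent to a multiple of the linear term of a $q$-fold process, where $q$ falls from $p$ to $0$ as $c$ decreases. For the associated $U$-process we identify constants $c_0<c_1<c_2$. Its supremum has a Gaussian calibration above $c_2$, and a different one between $c_0$ and $c_1$. Between $c_1$ and $c_2$ its value at the upper corner has a non-Gaussian stable limit. In supremum norm, the first Hoeffding component dominates above $c_1$ and the last one dominates between $c_0$ and $c_1$. The intermediate components are negligible for every $c>c_0$, although they can carry almost all of the variance.

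**Keywords:** Integrated empirical process; growing dimension; Hoeffding decomposition; random partial order; stable law

**MSC (2020):** 60F05, 62G20, 62G30, 60C05

## 1 Introduction

Consider independent observations $\mathbf X_1,\dots,\mathbf X_n$ in $[0,1]^d$, ordered componentwise, with continuous distribution function $F$ and empirical distribution function $\mathbb F_n$. Following Bouzebda [6], put $F^{(0)}=F$ and $F^{(p)}(\mathbf u)=\int_{[\mathbf 0,\mathbf u]}F^{(p-1)}\,dF$. Define $\mathbb F_n^{(p)}$ from $\mathbb F_n$ in the same way, and set
$$\alpha_n^{(p)}=\sqrt n\,\big(\mathbb F_n^{(p)}-F^{(p)}\big).$$
A *chain* is a set of pairwise comparable points. Let $N_q(\mathbf u)$ be the number of chains of $q+1$ observations in $[\mathbf 0,\mathbf u]$, and let $D_q=N_q-\mathbb EN_q$. Up to normalization, $D_p$ is the centered $U$-process of [6, Proposition 7.3].

**Proposition 1.1.** *Almost surely,*
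$$n^{p+1}\,\mathbb F_n^{(p)}=\sum_{q=0}^p\binom pq N_q .\tag{1.1}$$

Indeed, the left side at $\mathbf u$ counts the weakly increasing sequences of $p+1$ observations below $\mathbf u$. A chain of $q+1$ points is the range of exactly $\binom pq$ such sequences.

Tests based on integrated empirical processes were introduced by Henze and Nikitin [13], and univariate strong approximations for general $p$ were given in [1]. For fixed $d$, Bouzebda [6, Theorem 8.19 and Corollary 8.21] proves a uniform Hájek projection for $\alpha_n^{(p)}$ and, under a Donsker condition, a Gaussian limit. In Section 6 of that paper he asks in which regimes the higher-order terms of the $V$- and $U$-statistic expansions become relevant. We answer this for independent coordinates and $d$ of order $\log n$.

Several neighbouring results are known at this scale. Bollobás and Brightwell [5] found the threshold for the existence of a chain of given length. Sums of independent random products pass from Gaussian to stable limits [3, 7, 11]. General Gaussian approximations for suprema of $U$-processes that are governed by their linear term appear in [8].

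The closest work is that of Bhattacharjee, Ilienko, Jin and Molchanov [4], which follows [14]. They show that the number of non-Pareto points has Gaussian, then stable, then again Gaussian fluctuations as $d/\log n$ increases. The case $p=1$, $\mathbf u=\mathbf 1$ of Theorem 2.3 below is a close relative of their theorem, and we claim no novelty for this succession of regimes. Our results concern every order $p$ and the supremum over $\mathbf u$. For $p\ge2$ they require control of $p-1$ intermediate Hoeffding components, which do not occur for pairs.

We have three objectives. The first is to locate the dimension at which the Gaussian calibration of $\alpha_n^{(p)}$ fails, and to describe what recentering achieves. The second is to find the fluctuations of $D_p$, from which the diagonal terms of (1.1) have been removed. The third is to identify the dominant Hoeffding component. The main new ingredient is Proposition 5.3, an inequality between fractional-moment exponents that eliminates all intermediate components at once.

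Section 2 states the results, Section 3 applies them to testing, and Section 4 lists what remains open. The proofs are in Section 5.

## 2 Gaussian approximation in growing dimension

**Assumption 1.** The integer $p\ge1$ is fixed, $F(\mathbf u)=u_1\cdots u_d$, and $n,d\to\infty$ along a sequence such that $(\log n)/d\to c\in(0,\infty)$.

By the probability integral transform, this covers all laws with independent continuous coordinates.

**Notation.** We write $m=p+1$, $\mathbf 1=(1,\dots,1)$ and $(n)_k=n(n-1)\cdots(n-k+1)$. The supremum norm on $[0,1]^d$ is $\|\cdot\|$, and $\rho(A,B)=\sup_x|\mathbb P(A\le x)-\mathbb P(B\le x)|$. The processes below have sizes exponential in $d$, so the meaningful errors are relative ones. We write
$$A_n\ll B_n\quad\text{if}\quad \mathbb P(A_n\le n^{-\varepsilon}B_n)\to1\ \text{ for some }\varepsilon>0 .$$

### Gaussian reference processes

Under Assumption 1, $F^{(q)}=F^{q+1}/((q+1)!)^d$, and the influence function of [6, Definition 8.17] is
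$$\psi_q(\mathbf x,\mathbf u)=1_{\{\mathbf x\le\mathbf u\}}\sum_{j=0}^q\prod_{l=1}^d\frac{x_l^j(u_l-x_l)^{q-j}}{j!\,(q-j)!}-(q+1)F^{(q)}(\mathbf u).$$
Put $\mathbb L_q=n^{-1/2}\sum_{i\le n}\psi_q(\mathbf X_i,\cdot)$. Let $\mathbb G_q$ be the continuous centered Gaussian field with the same covariance, and let $\sigma_q^2=\sup_{\mathbf u}\operatorname{Var}\mathbb G_q(\mathbf u)$. Thus $\mathbb L_0$ is the ordinary empirical process and $\mathbb G_0$ is the $F$-Brownian bridge. We write $\mathbb W_F$ for the Brownian sheet, whose covariance is $F(\mathbf u\wedge\mathbf v)$.

### The integrated empirical process

Define the increasing sequence
$$t_j=\frac12\log\frac{j^2(2j+1)}{2j-1},\qquad j\ge1 .$$

**Theorem 2.1 (Loss of integration order).** *Under Assumption 1, suppose that $c\notin\{t_1,\dots,t_p\}$, and let $q$ be the number of these values that are smaller than $c$. Put $\bar\alpha_n=\alpha_n^{(p)}-\mathbb E\alpha_n^{(p)}$ and $\lambda_n=\binom pq n^{q-p}$. Then*
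$$\|\bar\alpha_n-\lambda_n\mathbb L_q\|\ll\lambda_n\|\mathbb L_q\|,\qquad \rho\big(\|\bar\alpha_n\|,\lambda_n\|\mathbb G_q\|\big)\to0 .$$

**Theorem 2.2 (Threshold for the first-order theory).** *Let Assumption 1 hold.*

*(i) If $c>\log(2p+1)$, then $\|\alpha_n^{(p)}-\mathbb L_p\|\ll\|\mathbb L_p\|$ and $\rho(\|\alpha_n^{(p)}\|,\|\mathbb G_p\|)\to0$.*

*(ii) If $c<\log(2p+1)$, then $\|\mathbb L_p\|+\mathbb E\|\mathbb G_p\|\ll\|\alpha_n^{(p)}\|$.*

### The associated $U$-process

Let $R(y)=\log(1+y)-y/(1+y)$, an increasing bijection of $(0,\infty)$. Define $\tau=\tau(c)$ by $R(p\tau)=c$, and put
$$c_0=\frac{\log m!}{m},\qquad c_2=R(2p).$$
Lemma 5.4 shows that $1<\tau<2$ for $c\in(c_0,c_2)$, and that this interval contains a unique solution $c_1$ of
$$(p-1)c-\frac{2p}{1+p\,\tau(c)}=\log\frac{p!}{p+1}.\tag{2.1}$$
We write $c_i(p)$ when the order matters. The constant $c_0$ is the existence threshold of [5]: for $c<c_0$, $N_p$ vanishes with probability tending to one.

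Define $a_n$ by $n\,\mathbb P\{F(\mathbf X_1)^p>a_n\}=1$, and set
$$b_n=\frac{(n-1)_p\,a_n}{(p!)^d},\qquad \mu_n=\mathbb EN_p(\mathbf 1)=\frac{(n)_m}{(m!)^d}.$$
Let $S_\tau$ be the stable variable with $\log\mathbb Ee^{itS_\tau}=2\tau\int_0^\infty(e^{itx}-1-itx)x^{-1-\tau}dx$, and let $Z$ be an independent standard normal variable.

**Theorem 2.3 (Limit laws).** *Let Assumption 1 hold.*

*(i) If $c>c_2$, then $\rho(\|D_p\|,n^{p+1/2}\|\mathbb G_p\|)\to0$, and $D_p(\mathbf 1)$ is asymptotically normal.*

*(ii) If $c_1<c<c_2$, then $D_p(\mathbf 1)/b_n\to S_\tau$ in law, $\mathbb E\|D_p\|=b_nn^{o(1)}$, and $\|D_p\|\ll n^{p+1/2}\sigma_p$. Moreover, there is $\delta>0$ such that, for large $n$, every coupling with a Gaussian field $\mathbb Z$, of any mean and covariance, satisfies*
$$\mathbb P\{\|D_p-\mathbb Z\|>\delta b_n\}>\delta .$$

*(iii) If $c=c_1$, then $\rho\big(D_p(\mathbf 1),\,b_nS_\tau+\sqrt{\mu_n}\,Z\big)\to0$.*

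*(iv) If $c_0<c<c_1$, then $\rho(\|D_p\|,\sqrt{\mu_n}\,\|\mathbb W_F\|)\to0$, and $D_p(\mathbf 1)/\sqrt{\mu_n}\to Z$ in law.*

Let $D_p=H_1+\dots+H_m$ be the Hoeffding decomposition, written out in (5.1). Its linear term is $H_1=(n-1)_p\sqrt n\,\mathbb L_p$.

**Theorem 2.4 (The dominant component).** *Under Assumption 1, $\|H_k\|\ll\|D_p\|$ in each of the following cases:*

*(i) $c>c_1$ and $k\ne1$;*

*(ii) $c=c_1$ and $k\notin\{1,m\}$;*

*(iii) $c_0<c<c_1$ and $k\ne m$.*

Table 1 lists the thresholds for small $p$.

**Table 1.** Critical values of $d/\log n$, rounded.

| $p$ | $1/\log(2p+1)$ | $1/t_p$ | $1/c_2$ | $1/c_1$ | $1/c_0$ |
|---|---|---|---|---|---|
| 1 | 0.910 | 1.820 | 2.315 | 2.462 | 2.885 |
| 2 | 0.621 | 1.054 | 1.235 | 1.617 | 1.674 |
| 3 | 0.514 | 0.789 | 0.918 | 1.241 | 1.259 |

**Remark 2.5.** Variances do not identify the dominant component. With $r=m-k$, Lemma 5.1 gives
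$$\operatorname{Var}H_k(\mathbf 1)\asymp n^{m+r}\Big\{\tbinom{2r}{r}\big/(m+r)!\Big\}^d ,$$
since the quantity in braces decreases strictly in $r$. For $p=5$ and $n=3^d$, the $d$-th roots of these variances, for $k=1,\dots,6$, tend approximately to
$$1.118,\quad 1.139,\quad 1.085,\quad 0.976,\quad 0.868,\quad 1.013 .$$
So $H_2$ carries asymptotically all the variance. However, at $c=\log3>c_0$ we have $1/(1+5\tau)>0.14$, so the left side of (2.1) is smaller than the right side. Hence $c<c_1$, and the process is asymptotically equal to $H_6$.

## 3 Statistical applications

Fix a level $a\in(0,1)$. Let $z_n$ and $w_n$ be the $(1-a)$-quantiles of $\|\mathbb G_p\|$ and $\|\mathbb W_F\|$.

**Corollary 3.1.** *Let Assumption 1 hold.*

*(i) $\mathbb P\{\|\alpha_n^{(p)}\|>z_n\}$ tends to $a$ if $c>\log(2p+1)$, and to $1$ if $c<\log(2p+1)$.*

*(ii) $\mathbb P\{\|D_p\|>n^{p+1/2}z_n\}$ tends to $a$ if $c>c_2$, and to $0$ if $c_1<c<c_2$.*

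*(iii) $\mathbb P\{\|D_p\|>\sqrt{\mu_n}\,w_n\}$ tends to $a$ if $c_0<c<c_1$.*

The limits equal to $a$ follow from Theorems 2.2 and 2.3 and the anti-concentration bound (5.9). For the other two, use $\kappa\sigma_p\le z_n\le\mathbb E\|\mathbb G_p\|/a$, where $\kappa>0$ depends only on $a$.

The variable $N_1(\mathbf 1)$ is an affine function of a multivariate Kendall's tau [15]. That statistic therefore has a stable null limit when $c_1(1)<c<c_2(1)$. In this same window, $\alpha_n^{(p)}(\mathbf 1)$ has a stable limit after centering and scaling, for every $p\ge1$. Indeed $c<c_0(2)$ there, so with probability tending to one there is no chain of three points, and (1.1) at $\mathbf 1$ equals $n+pN_1(\mathbf 1)$.

## 4 Conclusion and perspectives

Under independence, the first-order calibration of $\alpha_n^{(p)}$ extends to $d\sim\log n/\log(2p+1)$, and the constant cannot be increased. Recentering keeps the order $p$ up to $d\sim\log n/t_p$. Deleting the diagonal terms keeps the same calibration up to $d\sim\log n/c_2$, and the Hájek projection up to $d\sim\log n/c_1$.

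Our Gaussian approximations concern the laws of suprema and of the value at $\mathbf 1$. We do not construct couplings of whole processes. We have not determined the limit law of $\|D_p\|$ for $c_1\le c\le c_2$, nor the transitions at $c_0$, $c_2$, $t_j$ and $\log(2p+1)$. Dependent coordinates are not treated.

## 5 Mathematical developments

Constants $C$ may depend on $p$, $c$ and other fixed parameters, but not on $n$ or $d$. We use two published results.

**Theorem A** ([12, Theorem 3.5.3 and Section 3.2]). *Let $\varepsilon_I=\prod_{i\in I}\varepsilon_i$, where the $\varepsilon_i$ are independent symmetric signs, independent of the sample. Let $g$ be a bounded symmetric kernel of $k$ variables, with values in a finite-dimensional normed space and with mean zero in each variable. Then*
$$\mathbb E\Big|\sum_{|I|=k}g(\mathbf X_I)\Big|\le C_k\,\mathbb E\Big|\sum_{|I|=k}\varepsilon_Ig(\mathbf X_I)\Big| .$$
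*For real $x_I$ and $\nu\ge2$, the $L^\nu$ norm of $\sum_{|I|=k}\varepsilon_Ix_I$ is at most $\nu^{k/2}(\sum x_I^2)^{1/2}$.*

**Theorem B** (Nazarov's inequality [10, Lemma A.1]). *If $(Z_1,\dots,Z_K)$, $K\ge2$, is centered Gaussian with all variances at least $b^2$, then $\mathbb P(x<\max_jZ_j\le x+\delta)\le C\delta b^{-1}\sqrt{\log K}$, with $C$ universal.*

### 5.1 Moment and maximal inequalities

Let $g$ be a symmetric kernel of $m$ points with values in $[0,1]$. Let $g_{\mathbf u}$ be $g$ times the indicator that all $m$ points lie in $[\mathbf 0,\mathbf u]$. Let $g^{[k]}$ be obtained from $g$ by integrating out $m-k$ variables. The Hoeffding components of $\sum_{|I|=m}g_{\mathbf u}(\mathbf X_I)$ are
$$H_k[g](\mathbf u)=\binom{n-k}{m-k}\sum_{|I|=k}\ \sum_{S\subseteq I}(-1)^{k-|S|}g_{\mathbf u}^{[|S|]}(\mathbf X_S),\qquad 1\le k\le m.\tag{5.1}$$
Let $h$ be the indicator that the $m$ points form a chain. Then $H_k=H_k[h]$ and $p!\,\psi_p(\cdot,\mathbf u)=h_{\mathbf u}^{[1]}-\mathbb Eh_{\mathbf u}$.

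For real $t\ge0$ put
$$\Lambda(t)=ct-\log\Gamma(t+1),\qquad \Psi(t)=c-\Lambda'(t),\qquad \omega(t)=t\Psi'(t),$$
and let $\bar\omega(x,y)$ be the mean of $\omega$ over $[x,y]$. Note that $\mathbb EN_j(\mathbf 1)=e^{d(\Lambda(j+1)+o(1))}$. The function $\Psi$ is strictly concave, and $\Psi(t+1)-\Psi(t)=1/(t+1)$. For $t>0$,
$$\omega(t)=t\sum_{j\ge1}\frac1{(t+j)^2}=\int_0^\infty e^{-v}\frac{v/t}{e^{v/t}-1}\,dv .$$
The integral shows that $\omega$ is strictly increasing. By convexity the sum is less than $\int_{1/2}^\infty(t+x)^{-2}dx$, so $\omega(t)<t/(t+\frac12)<1$. Jensen's inequality and an integration by parts give, respectively,
$$\bar\omega(0,t)<\frac t{t+1},\qquad \frac{\Lambda(t)}t=\Lambda'(t)+\bar\omega(0,t).\tag{5.2}$$

The next two lemmas also hold for $p=0$.

**Lemma 5.1.** *For fixed $\theta\ge1$, $1\le k\le m$ and $r=m-k$,*
$$\mathbb E\,(h^{[k]})^\theta\asymp\Big\{\frac{\Gamma(\theta r+1)}{(r!)^\theta\,\Gamma(\theta r+k+1)}\Big\}^d .$$

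*Proof.* The function $h^{[k]}$ vanishes unless its arguments form a chain $\mathbf x_1\le\dots\le\mathbf x_k$. In that case let $\Delta_{0l},\dots,\Delta_{kl}$ be the spacings that they cut in the $l$-th copy of $[0,1]$. Distributing the other $r$ points among the gaps gives
$$h^{[k]}=r!\sum_{r_0+\dots+r_k=r}\ \prod_{l=1}^d\prod_{j=0}^k\frac{\Delta_{jl}^{r_j}}{r_j!}.$$
Put $\chi(t)=\log\Gamma(\theta t+1)-\theta\log\Gamma(t+1)$. By Dirichlet's formula, the integral over ordered chains of the $\theta$-th power of one summand is
$$\Big\{e^{\chi(r_0)+\dots+\chi(r_k)}\big/\Gamma(\theta r+k+1)\Big\}^d.\tag{5.3}$$
We have $\chi(0)=0$ and $\chi''(t)=\theta\{\omega(\theta t)-\omega(t)\}/t\ge0$. Hence $\sum_j\chi(r_j)\le\chi(r)$, with equality when some $r_j$ equals $r$. For $\theta>1$ the inequality is strict in all other cases. The number of summands does not depend on $d$, so the lemma follows. $\square$

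Let $\mathcal U$ be the grid of mesh $1/Q$ in $[0,1]^d$, where $Q=n^A$ and $A$ is a sufficiently large fixed integer. Then $\log|\mathcal U|=O(d^2)$.

**Lemma 5.2.** *For $\theta\in[1,2]$ and fixed $B>0$, uniformly in $g$,*
$$\mathbb E\|H_k[g]\|\le Cd^k\,n^{m-k}\big\{n^k\,\mathbb E(g^{[k]})^\theta\big\}^{1/\theta}+Cn^{-B}.$$

*Proof.* Let $\pi_I(\mathbf u)$ be the inner sum in (5.1). It is bounded in absolute value by $G_I=\sum_{S\subseteq I}g^{[|S|]}(\mathbf X_S)$. Jensen's inequality gives $\mathbb EG_I^\theta\le C\,\mathbb E(g^{[k]})^\theta$.

Apply Theorem A on finite sets increasing to the rational points of the cube. By right-continuity, it suffices to bound $\mathbb E\|\sum_I\varepsilon_I\pi_I\|$.

Condition on the sample. Round each $u_l$ down to the nearest number that is either a multiple of $1/Q$ or the $l$-th coordinate of an observation. This does not change the set of observations below $\mathbf u$, so it changes $\pi_I(\mathbf u)$ by at most $Cd/Q$. The total effect is $O(n^{-B})$ for large $A$.

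There are at most $K=(n+Q+1)^d$ rounded points. By Theorem A with $\nu=2+\log K=O(d^2)$, the conditional expectation of the maximum over them is at most
$$Cd^k\Big(\sum_IG_I^2\Big)^{1/2}\le Cd^k\Big(\sum_IG_I^\theta\Big)^{1/\theta}.$$
Now take expectations and apply Jensen's inequality. $\square$

For real $r\in[0,p]$ define
$$\Phi(r,\theta)=\Lambda(r)+\frac{\Lambda(\theta r+m-r)-\Lambda(\theta r)}{\theta},\qquad f(r)=\min_{1\le\theta\le2}\Phi(r,\theta).$$
With $r=m-k$, the two lemmas give
$$n^{r}\big\{n^k\,\mathbb E(h^{[k]})^\theta\big\}^{1/\theta}=e^{d(\Phi(r,\theta)+o(1))},\qquad \mathbb E\|H_k\|\le e^{d(f(r)+o(1))}.\tag{5.4}$$
The condition $c\ge c_0$ means that $\Lambda(m)\ge0$, and then $f(0)=\Lambda(m)/2$.

### 5.2 Comparison of the exponents

**Proposition 5.3.** *Let $c\ge c_0$. For $1\le r\le p$, the function $\Phi(r,\cdot)$ has a unique minimizer in $[1,2]$, which is larger than $1$. Moreover,*
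$$f(r)<\max\{0,f(p)\}\qquad\text{for }1\le r<p .$$

*Proof. Step 1: the minimizer.* Write $k=m-r$, $y=\theta r$ and $z=y+k$. By (5.2),
$$\theta^2\,\partial_\theta\Phi=y\{\Lambda'(z)-\Lambda'(y)\}-\Lambda(z)+\Lambda(y)=k\{\Psi(z)-c-\bar\omega(y,z)\}.\tag{5.5}$$
For fixed $r$, the derivative of this expression in $y$ is $y\{\Psi'(y)-\Psi'(z)\}>0$. At $\theta=1$ the expression is negative, because
$$\Psi(m)-c=\bar\omega(0,m)-\Lambda(m)/m<\bar\omega(r,m).$$
So the minimizer is unique and exceeds $1$.

From now on $\theta$ denotes this minimizer, and $\zeta=\Psi(z)-c$. Expression (5.5) is nonpositive there, so $\zeta<1$. It vanishes if $\theta<2$. Uniqueness of the minimizer makes $f$ continuously differentiable, with
$$f'(r)=\partial_r\Phi=\Delta-\Big(1-\frac ry\Big)\zeta,\qquad \Delta=\Psi(y)-\Psi(r).$$

*Step 2: $f(r)\ge0$ implies $f'(r)>0$.* Suppose first that $y\ge r+1$. Concavity gives
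$$\Delta\ge(y-r)\{\Psi(y)-\Psi(y-1)\}=1-r/y .$$
Since $\zeta<1$, we get $f'(r)>0$.

Suppose next that $y<r+1$. Then $\theta<2$, since $r\ge1$, so (5.5) vanishes. Together with (5.2), this yields
$$\frac{f(r)}r=\frac{\Lambda(r)}r+\Lambda'(z)-\Lambda'(y)=\Delta+\bar\omega(0,r)-\zeta .$$
Thus $f(r)\ge0$ implies $\zeta<\Delta+r/(r+1)$, and
$$f'(r)>\frac ry\Big(\Delta-\frac{y-r}{r+1}\Big)\ge0 .$$
The last inequality follows from the concavity of $\Psi$ on $[r,r+1]$.

Consequently, if $f(r)\ge0$ for some $r\in[1,p)$, then $f$ is strictly increasing on $[r,p]$. This proves the claim. $\square$

For $r=p$ we have $\Phi(p,\theta)=\Lambda(p)+\{c-\log(1+p\theta)\}/\theta$ and $\theta^2\partial_\theta\Phi=R(p\theta)-c$. Put
$$s_j=\Lambda(j)+\tfrac12\{c-\log(2j+1)\},$$
so that $s_p=\Phi(p,2)$. Proposition 5.3 shows that $\tau>1$ for $c\ge c_0$, and therefore
$$f(p)=\Lambda(p)-\frac p{1+p\tau}<s_p\quad(c_0\le c<c_2),\qquad f(p)=s_p\quad(c\ge c_2).\tag{5.6}$$

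**Lemma 5.4.** *Let $c_*=p^{-1}\log p!+1/m$. The difference $f(p)-\Lambda(m)/2$ is continuous and strictly increasing in $c$. It has a zero $c_1$, which satisfies $c_0<c_1<\min(c_2,c_*)$ and is the unique solution of (2.1) in $(c_0,c_2)$. On this interval, $1<\tau<2$.*

*Proof.* The difference is a minimum of affine functions of $c$ whose slopes $p+1/\theta-m/2$ are bounded and at least $p/2$. At $c_0$ it is negative, because $f(p)<\Phi(p,1)=\Lambda(m)=0$.

Take $c=c_*$, so that $\Lambda(p)=p/m$. The bounds $(m/e)^p<p!\le(m/2)^p$ give $R(m-1)<c_*\le R(2m-1)$. Hence $x=m/(1+p\tau)$ lies in $[\frac12,1)$. Minimizing $\Phi(p,\theta)$ over all $\theta>0$ gives $f(p)\ge p(1-x)/m$. Also $\Lambda(m)=\Lambda(p)+c-\log m=-\log x-(1-x)/m$. Thus
$$2f(p)-\Lambda(m)\ge\tfrac32(1-x)+\log x>0 ,$$
by concavity and because $\frac34>\log2$. So $c_0<c_1<c_*$.

For $p\ge2$ we have $c_2-c_*\ge\log\frac{4m-2}m-1-\frac1{2m}\ge\log\frac{10}3-\frac76>0$. For $p=1$ and $c=c_2$ we have $2f(1)-\Lambda(2)=\log2-\frac23>0$. In both cases $c_1<c_2$. The remaining claims follow from (5.6) and the definition of $c_2$. $\square$

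Put $f^*=\max\{f(p),\Lambda(m)/2\}$. For $c>c_0$, the bound (5.4), Proposition 5.3 and Lemma 5.4 give, for some $\varepsilon>0$ and large $n$,
$$\mathbb E\|D_p\|\le e^{d(f^*+o(1))},\qquad \mathbb E\|H_k\|\le e^{d(f^*-\varepsilon)}\ \text{ in each case of Theorem 2.4}.\tag{5.7}$$

### 5.3 Gaussian comparison

The smoothing argument below is that of Chernozhukov, Chetverikov and Kato [9]. For $\varphi:\mathbb R^{\mathcal U}\to\mathbb R$ with bounded continuous derivatives of orders one to three, let
$$M(\varphi)=\sup_w\Big(\sum_{i,j}|\partial_{ij}\varphi(w)|+\sum_{i,j,k}|\partial_{ijk}\varphi(w)|\Big).$$

**Lemma 5.5.** *For each $n$, let $W$ be a bounded random vector in $\mathbb R^{\mathcal U}$. Let $V$ be a centered Gaussian vector with covariance $\Sigma$, whose largest diagonal entry lies in $[\frac12,1]$. Suppose that, for some $\varepsilon>0$ and all $\varphi$ as above,*
$$\big|\mathbb E\big[W\cdot\nabla\varphi(W)-\langle\Sigma,\nabla^2\varphi(W)\rangle\big]\big|\le n^{-\varepsilon}M(\varphi).\tag{5.8}$$
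*Then $|\mathbb E\varphi(W)-\mathbb E\varphi(V)|\le n^{-\varepsilon}M(\varphi)$. Moreover, $\rho(|W|_\infty+r_n,|V|_\infty+r_n')\to0$ for all random variables with $|r_n|\ll1$ and $|r_n'|\ll1$.*

*Proof.* Put $\varphi_t(w)=\mathbb E\varphi(e^{-t}w+\sqrt{1-e^{-2t}}\,V)$. Then $\partial_t\varphi_t=\langle\Sigma,\nabla^2\varphi_t\rangle-w\cdot\nabla\varphi_t$ and $M(\varphi_t)\le e^{-2t}M(\varphi)$. Integrating (5.8) over $t>0$ proves the first claim.

Let $\beta=d^4\log(2|\mathcal U|)$. The function $\beta^{-1}\log\sum_j(e^{\beta w_j}+e^{-\beta w_j})$ is within $d^{-4}$ of $|w|_\infty$. Its derivatives of order $k\le3$ have $\ell^1$ norm at most $C\beta^{k-1}$. Composing it with a smooth step function of width $d^{-4}$ gives a function $\varphi$ with $M(\varphi)=d^{O(1)}$. Hence, uniformly in $x$,
$$\mathbb P(|V|_\infty\le x-2d^{-4})-o(1)\le\mathbb P(|W|_\infty\le x)\le\mathbb P(|V|_\infty\le x+2d^{-4})+o(1).$$

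It remains to show that
$$\sup_x\mathbb P(x<|V|_\infty\le x+d^{-4})\to0.\tag{5.9}$$
The coordinates of $V$ with standard deviation below $d^{-2}$ have expected maximal modulus $O(1/d)$. Some coordinate has variance at least $\frac12$, so deleting the small coordinates changes $|V|_\infty$ only with probability $o(1)$. Theorem B, applied to the remaining coordinates and their negatives, gives the bound $O(d^{-4}d^2d)=o(1)$. $\square$

Restriction to the grid is harmless in our applications. Each empirical process to which we apply the lemma is a nondecreasing random function minus its mean, and the mean has Lipschitz constant $n^{O(1)}$. Its supremum norm therefore differs from its maximal modulus on $\mathcal U$ by at most $n^{O(1)}/Q$. Each Gaussian field has increments of variance at most $Cd\,|\mathbf u-\mathbf v|_\infty$, so dyadic chaining bounds its expected discretization error by $Cd\sqrt{(\log Q)/Q}$. For large $A$, both errors are $\ll1$ after normalization.

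**Proposition 5.6.** *For $q\ge0$ we have $n^{q+1/2}\sigma_q=e^{d(s_q+o(1))}$ and $\mathbb E\|\mathbb L_q\|+\mathbb E\|\mathbb G_q\|\le Cd\,\sigma_q$. If $c>R(2q)$, where $R(0)=0$, then the restrictions of $\mathbb L_q/\sigma_q$ and $\mathbb G_q/\sigma_q$ to $\mathcal U$ satisfy the hypotheses of Lemma 5.5.*

*Proof.* We have $\sigma_0^2=\frac14$. For $q\ge1$, Lemma 5.1 at order $q$ and the inequality $(q+1)^2>2q+1$ give
$$\sigma_q^2\asymp\operatorname{Var}\mathbb G_q(\mathbf 1)\asymp\{(q!)^2(2q+1)\}^{-d}.$$
The bounds on expectations follow from Lemma 5.2 with $\theta=2$ and from the Gaussian maximal inequality on $\mathcal U$.

Write $W=\sum_i\xi_i$, where $\xi_i=\psi_q(\mathbf X_i,\cdot)/(\sigma_q\sqrt n)$, and let $\theta\in(2,3]$. A shift by $v$ changes $\nabla^2\varphi$ by at most $2M(\varphi)|v|_\infty^{\theta-2}$ in $\ell^1$ norm. Expand $\xi_i\cdot\nabla\varphi(W)$ around $W-\xi_i$ and use independence. Then replace $W-\xi_i$ by $W$ in the Hessian. By Lemma 5.1, the left side of (5.8) is at most
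$$4M(\varphi)\,n\,\mathbb E|\xi_1|_\infty^\theta\le CM(\varphi)\,n^{1-\theta/2}(2q+1)^{\theta d/2}(1+q\theta)^{-d}.$$
The exponential rate in $d$ of the right side vanishes at $\theta=2$, and its derivative in $\theta$ there is $\{R(2q)-c\}/2<0$. So (5.8) holds for $\theta$ close enough to $2$. $\square$

### 5.4 Proof of Theorem 2.1

For use in the next proof, we first allow any $c>0$, and let $q$ be the number of $j\in\{1,\dots,p\}$ with $t_j\le c$. Direct computation gives
$$s_j-s_{j-1}=c-t_j,\qquad \log(j+\tfrac12)<t_j<\log(j+1).$$
So $s_q=\max_{j\le p}s_j$, and the maximizer is unique if $c\notin\{t_1,\dots,t_p\}$. Also $t_j>c_2(j)$. For $j=1$ this says $\log 3<\frac43$, and for $j\ge2$ it follows from $2j/(2j+1)>\log2$.

We claim that $\Lambda(j+1)<2s_q$ for $1\le j\le p$. There are three cases.

- If $j\le q$, then $c>c_2(j)$. Lemma 5.4 and (5.6), at order $j$, give $\Lambda(j+1)<2s_j\le2s_q$.
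- If $j>q\ge1$, then $c<t_{q+1}<\log(q+2)$. Hence $\Lambda(j+1)<\Lambda(q+1)<2s_q$.
- If $j>q=0$, then $c<\log2$. Hence $\Lambda(j+1)<\Lambda(1)=2s_0$.

Next, for $0\le j\le p$,
$$\mathbb E\|D_j\|\le\exp\big\{d\big(\max\{s_j,\Lambda(j+1)/2\}+o(1)\big)\big\}.$$
For $j=0$ this is Lemma 5.2. For $j\ge1$ and $c>c_0(j)$ it follows from (5.6) and (5.7). For $c\le c_0(j)$ it follows from $\mathbb E\|D_j\|\le2\,\mathbb EN_j(\mathbf 1)$ and $\Lambda(j+1)\le0$. By (1.1),
$$n^{p+1/2}\bar\alpha_n=\sum_{j=0}^p\binom pjD_j,\qquad\text{so that}\qquad n^{p+1/2}\,\mathbb E\|\bar\alpha_n\|\le e^{d(s_q+o(1))}.\tag{5.10}$$

Now let $c\notin\{t_1,\dots,t_p\}$. Every term with $j\ne q$ has exponential rate strictly below $s_q$. So does $D_q-n^{q+1/2}\mathbb L_q$. For $q=0$ this difference is zero, and for $q\ge1$ we use (5.7) at order $q$ and $(n-1)_q=n^q(1+O(1/n))$. Therefore
$$\|\bar\alpha_n-\lambda_n\mathbb L_q\|\ll\lambda_n\sigma_q .$$
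Proposition 5.6 and Lemma 5.5 give the distributional statement. They also give $\sigma_q/\|\mathbb L_q\|=O_{\mathbb P}(1)$, which completes the proof. $\square$

### 5.5 Proof of Theorem 2.2

By (1.1),
$$n^{p+1/2}\,\mathbb E\alpha_n^{(p)}=\sum_{j<p}\binom pj\mathbb EN_j-\{n^m-(n)_m\}F^{(p)} .$$
The last term is $O(n^p/(m!)^d)$, which is exponentially smaller than $\mathbb EN_{p-1}(\mathbf 1)$. Hence
$$n^{p+1/2}\|\mathbb E\alpha_n^{(p)}\|=e^{d(\Lambda^*+o(1))},\qquad \Lambda^*=\max\{\Lambda(1),\dots,\Lambda(p)\}.$$

If $c>\log(2p+1)$, then $q=p$ and $\Lambda^*=\Lambda(p)<s_p$. The bias is then $\ll\sigma_p$, and (i) follows as in Section 5.4.

If $c<\log(2p+1)$, we claim that $s_q<\Lambda^*$. For $q=0$ we have $s_0=c/2<\Lambda(1)$. For $q\ge1$ it suffices to show $c<\log(2q+1)$, since this gives $s_q<\Lambda(q)$. This is the hypothesis when $q=p$, and it follows from $c<\log(q+2)$ when $1\le q<p$. Thus the bias dominates the fluctuations in (5.10). Since $s_p\le s_q$, Proposition 5.6 gives (ii). $\square$

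### 5.6 Proof of Theorem 2.3

We first treat the two extreme components. For a single random product, the next limit is of the type established in [3, 7, 11]. We include a proof because $h^{[1]}$ is a sum of $p+1$ dependent products.

**Proposition 5.7.** *If $c_0<c<c_2$, then $b_n=e^{d(f(p)+o(1))}$ and $H_1(\mathbf 1)/b_n\to S_\tau$ in law.*

*Proof.* Put $Y_j(\mathbf x)=\prod_l\binom pjx_l^j(1-x_l)^{p-j}$. Then
$$H_1(\mathbf 1)/b_n=a_n^{-1}\sum_{i=1}^n\sum_{j=0}^p\{Y_j(\mathbf X_i)-\mathbb EY_j\}.$$

*Step 1: the tails of $Y_0$ and $Y_p$.* Both variables are distributed as $e^{-p\gamma}$, where $\gamma$ has the Gamma$(d)$ distribution function $G$. Write $a_n=e^{-p\gamma_n}$, so that $nG(\gamma_n)=1$. Cramér's theorem, with rate function $x-1-\log x$, gives $\gamma_n/d\to1/(1+p\tau)$. By (5.6), this proves the formula for $b_n$.

Whenever $s/d\to1/(1+p\tau)$, dominated convergence gives
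$$\frac{G(s)}{G'(s)}=\int_0^s(1-v/s)^{d-1}e^v\,dv\to\frac1{p\tau}.$$
Therefore, for every $x>0$,
$$n\,\mathbb P(Y_p>xa_n)=G(\gamma_n-p^{-1}\log x)/G(\gamma_n)\to x^{-\tau}.$$
Since $G$ is log-concave, this ratio is at most $x^{-\tau_n}$, where $\tau_n=G'(\gamma_n)/(pG(\gamma_n))\to\tau$.

*Step 2: their joint contribution.* We have $Y_0Y_p\le4^{-pd}$. Since $1/(1+p\tau)<\frac12<\log2$, it follows that $\min(Y_0,Y_p)\le2^{-pd}=o(a_n)$. So $Y=(Y_0+Y_p)/a_n$ satisfies
$$n\,\mathbb P(Y>x)\to2x^{-\tau},\qquad n\,\mathbb P(Y>x)\le2(x/2)^{-\tau_n}.$$
As $1<\tau<2$, dominated convergence yields
$$n\,\mathbb E(e^{itY}-1-itY)=\int_0^\infty it(e^{itx}-1)\,n\,\mathbb P(Y>x)\,dx\to\log\mathbb Ee^{itS_\tau}.$$
The tail bound also gives $\mathbb EY=O(n^{-1/\tau_n})$, so $n(\mathbb EY)^2\to0$. Hence the centered sum of $n$ copies of $Y$ converges to $S_\tau$.

*Step 3: the other terms.* Let $0<j<p$. Symmetrization gives
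$$\mathbb E\Big|\sum_i\{Y_j(\mathbf X_i)-\mathbb EY_j\}\Big|\le2(n\,\mathbb EY_j^\tau)^{1/\tau}.$$
By the strict inequality following (5.3), this is exponentially smaller than $\{n(1+p\tau)^{-d}\}^{1/\tau}=a_ne^{o(d)}$. $\square$

For the last component, the inequality $c_1<c_*$ ensures that a typical chain meets no other chain. This allows a local-dependence argument in the spirit of Barbour and Eagleson [2].

**Proposition 5.8.** *Let $c_0<c\le c_1$. Then $H_m(\mathbf 1)/\sqrt{\mu_n}\to Z$ in law, and*
$$\rho\big(\|H_m\|/\sqrt{\mu_n}+r_n,\ \|\mathbb W_F\|\big)\to0\qquad\text{whenever }|r_n|\ll1 .$$
*If $c=c_1$, then $(H_1(\mathbf 1)/b_n,\,H_m(\mathbf 1)/\sqrt{\mu_n})\to(S_\tau,Z)$ in law.*

*Proof. Step 1: truncation.* Write $\mu=\mu_n$ and $\eta=n^{-\varepsilon}$. Let $\tilde h$ be $h$ times the indicator that $n^{m-|S|}h^{[|S|]}(\mathbf x_S)\le\eta$ for every nonempty proper subset $S$ of the $m$ arguments. Then
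$$n^{m-k}\,\tilde h^{[k]}\le\eta\qquad(1\le k\le p).\tag{5.11}$$
With $r=m-k$ and $\theta>1$, Markov's inequality and (5.4) give
$$n^m\,\mathbb E\big[h^{[k]}1_{\{n^rh^{[k]}>\eta\}}\big]\le\eta^{1-\theta}e^{d(\theta\Phi(r,\theta)+o(1))}.$$
At $\theta=1$, the function $\theta\Phi(r,\theta)$ equals $\Lambda(m)$. By (5.2), its derivative there is
$$r\{\bar\omega(0,r)+\Lambda'(m)\}\le r\{\bar\omega(0,p)+\Lambda'(m)\}=r(c-c_*)<0 .$$
Choose $\theta$ close to $1$, and then $\varepsilon$ small. We obtain $\mathbb E(h-\tilde h)\le\eta\,\mathbb Eh$ for large $n$.

Now apply Lemma 5.2 with $\theta=2$. It bounds $\mathbb E\|H_m[h-\tilde h]\|$ by $Cd^m\sqrt{\eta\mu}$. By (5.11), it gives the same bound for $\mathbb E\|H_k[\tilde h]\|$ when $k\le p$. Hence $\tilde D(\mathbf u)=\sum_{|I|=m}\{\tilde h_{\mathbf u}(\mathbf X_I)-\mathbb E\tilde h_{\mathbf u}\}$ satisfies
$$\|H_m-\tilde D\|\ll\sqrt\mu .\tag{5.12}$$

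*Step 2: verification of (5.8).* Put $\xi_I=(\tilde h_{\mathbf u}(\mathbf X_I))_{\mathbf u\in\mathcal U}$ and $J_I=|\xi_I|_\infty=\tilde h(\mathbf X_I)\in\{0,1\}$. Let $W$ be the restriction of $\tilde D/\sqrt\mu$ to $\mathcal U$. The vector
$$W^I=W-\mu^{-1/2}\sum_{I'\cap I\ne\emptyset}\xi_{I'}$$
is independent of $\mathbf X_I$. By (5.11),
$$\mathbb E|W-W^I|_\infty\le\frac{C\eta}{\sqrt\mu},\qquad \mathbb E\Big[J_I\Big|W-W^I-\frac{\xi_I}{\sqrt\mu}\Big|_\infty\Big]\le\frac{C\eta}{\sqrt\mu}\,\mathbb EJ_I .$$
Put $e_I=M(\varphi)(\eta\mu^{-1/2}+\mu^{-1})\,\mathbb EJ_I$. These two bounds, Taylor's formula and independence give
$$\begin{aligned}
\mathbb E[(\xi_I-\mathbb E\xi_I)\cdot\nabla\varphi(W)]
&=\mathbb E\big[(\xi_I-\mathbb E\xi_I)\cdot\{\nabla\varphi(W)-\nabla\varphi(W^I)\}\big]\\
&=\mathbb E\big[\xi_I\cdot\{\nabla\varphi(W^I+\mu^{-1/2}\xi_I)-\nabla\varphi(W^I)\}\big]+O(e_I)\\
&=\mu^{-1/2}\big\langle\mathbb E\xi_I\xi_I^\top,\mathbb E\nabla^2\varphi(W^I)\big\rangle+O(e_I)\\
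&=\mu^{-1/2}\big\langle\mathbb E\xi_I\xi_I^\top,\mathbb E\nabla^2\varphi(W)\big\rangle+O(e_I).
\end{aligned}$$
Sum over $I$ and divide by $\sqrt\mu$. We have $\sum_I\mathbb EJ_I\le\mu$. Each entry of $\mu^{-1}\sum_I\mathbb E\xi_I\xi_I^\top$ is within $\eta$ of $\Sigma(\mathbf u,\mathbf v)=F(\mathbf u\wedge\mathbf v)^m$. So the left side of (5.8) is at most $CM(\varphi)(\eta+\mu^{-1/2})$, and $\mu$ grows like a positive power of $n$.

The function $\Sigma$ is the covariance of $\mathbb W_F(u_1^m,\dots,u_d^m)$, whose supremum norm is $\|\mathbb W_F\|$. Lemma 5.5 and (5.12) now give the first two claims.

*Step 3: independence at $c=c_1$.* Keep only the coordinate $\mathbf u=\mathbf 1$ of $W$, and put
$$T=\frac{H_1(\mathbf 1)}{b_n},\qquad T^I=T-\frac1{b_n}\binom{n-1}p\sum_{i\in I}h^{[1]}(\mathbf X_i).$$
The pair $(W^I,T^I)$ is independent of $\mathbf X_I$. On $\{J_I=1\}$ we have $|T-T^I|\le m\eta/b_n$. Also $\mathbb E|T-T^I|\le2m\eta/b_n$, because $n^p\,\mathbb Eh\le2n^p\,\mathbb E\tilde h\le2\eta$.

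Repeat Step 2 with $e^{i(tW+sT)}$ in place of $\nabla\varphi(W)$. This gives, locally uniformly in $(s,t)$,
$$\mathbb E\big[(W-it)e^{i(tW+sT)}\big]=O\big(\eta+\mu^{-1/2}+\eta\sqrt\mu/b_n\big).$$
The right side tends to zero, since $\sqrt\mu/b_n=e^{o(d)}$ at $c=c_1$. Thus $\phi(t)=\mathbb Ee^{i(tW+sT)}$ satisfies $\phi'(t)=-t\phi(t)+o(1)$. It follows that $\phi(t)=e^{-t^2/2}\,\mathbb Ee^{isT}+o(1)$. Proposition 5.7 and (5.12) conclude the proof. $\square$

We can now prove the theorem. In each case, (5.7) removes the components that are not dominant.

(i) Here $f^*=s_p$ and $\|D_p-n^{p+1/2}\mathbb L_p\|\ll n^{p+1/2}\sigma_p$. Apply Proposition 5.6 and Lemma 5.5. For $D_p(\mathbf 1)$, take $\varphi$ to depend on one coordinate and recall that $\operatorname{Var}\mathbb G_p(\mathbf 1)\asymp\sigma_p^2$.

(ii) Here $f^*=f(p)<s_p$ and $\|D_p-H_1\|\ll b_n$. Proposition 5.7 and (5.7) give the first three claims. The normal laws, including the degenerate ones, form a weakly closed set that does not contain the law of $S_\tau$. Let $2\delta>0$ be the Prokhorov distance from that law to this set. If the last inequality failed, the law of $D_p(\mathbf 1)/b_n$ would be within Prokhorov distance $\delta$ of the normal law of $\mathbb Z(\mathbf 1)/b_n$. This is impossible for large $n$.

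(iii) Here $\|D_p-H_1-H_m\|\ll b_n+\sqrt{\mu_n}$. Pass to a subsequence along which $b_n/(b_n+\sqrt{\mu_n})\to w\in[0,1]$. By Proposition 5.8, both variables in (iii), divided by $b_n+\sqrt{\mu_n}$, converge to $wS_\tau+(1-w)Z$. This limit has a continuous distribution function, so the Kolmogorov distance tends to zero.

(iv) Here $f^*=\Lambda(m)/2$ and $\|D_p-H_m\|\ll\sqrt{\mu_n}$. Apply Proposition 5.8. $\square$

### 5.7 Proof of Theorem 2.4

By (5.7) and Markov's inequality, it suffices to show that
$$\mathbb P\{\|D_p\|\ge e^{d(f^*-\varepsilon)}\}\to1\qquad\text{for every }\varepsilon>0 .$$
For $c\ne c_2$ this follows from Theorem 2.3.

Let $c=c_2$. By (5.7), it is enough to prove the same bound for $|H_1(\mathbf 1)|$. Apply Proposition 5.7 to the first $\lfloor n^{1-\delta}\rfloor$ observations, where $\delta>0$ is small. Their contribution to $H_1(\mathbf 1)$ has a continuous limit law on the scale
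$$\exp\Big\{d\Big(\Lambda(p)-\frac p{1+p\,\tau((1-\delta)c_2)}+o(1)\Big)\Big\}.$$
Adding the independent contribution of the other observations cannot increase the concentration function. As $\delta\to0$, the exponent tends to $\Lambda(p)-p/(1+2p)=f^*$, which proves the bound. $\square$
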